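# Optimal Transmission of Dependent Sources over Multiple-Access Broadcast Relay Channels: Large Backhaul Links and the High-SNR Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of two dependent finite-alphabet sources over a full-duplex multiple-access broadcast relay channel (MABRC) is studied, without side information. For two models we derive necessary conditions and sufficient conditions that match as the number of source samples per channel use grows. The first is an arbitrary discrete memoryless MABRC with noiseless links into and out of the relay, where each transmitter's link exceeds the conditional entropy of its source by a large enough constant. The second is the Gaussian MABRC with nonzero gains and no such links, for which we find the minimum power up to a factor tending to one at high SNR. In both models the answer is the cut-set bound, taken over the transmitter inputs that can be generated from the sources without communication. The relay input may depend on these inputs arbitrarily. The results also hold for physically degraded multiple-access relay channels and, in the first model, for semi-deterministic ones. The scheme uses the source correlation as a cryptographic key, so that the relay learns what to send next and nothing else about the next inputs.

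## I. Introduction

In the multiple-access relay channel (MARC), two transmitters reach one destination with the assistance of a relay [4]. In the multiple-access broadcast relay channel (MABRC), the relay must recover the sources too. For a single source the MABRC problem is solved: decode-and-forward [5] with separate source and channel codes is optimal [6]. For two correlated sources it is much harder, because the transmitters must coordinate both with each other and with the relay.

Cover, El Gamal and Salehi [7] coordinated the transmitters of a multiple-access channel by the *correlation preserving mapping* (CPM), which makes each channel input depend on the local source. Dueck [8] showed that their conditions are not necessary.

Murin, Dabora and Gündüz [1], [2] brought CPM to the MARC and the MABRC. One of their two schemes uses CPM towards the relay, and the other uses it towards the destination. They observed that CPM towards the destination restricts the coordination between the transmitters and the relay. They also asked whether CPM could carry the cooperation information and the new information together, perhaps through intermediate random variables [1, Remark 7]. Their later scheme [3] uses CPM towards both receivers, but its relay cooperates through binning.

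All three schemes pay the same price for cooperation. The relay learns a separate description of each transmitter's coming input, and its decoding conditions are conditioned on both descriptions. The cut-set bound is conditioned only on the relay's own input. Necessary conditions were given in [2], [3], but they do not meet the sufficient ones in general. A similar gap arises for independent messages [9].

### Main Contributions

We show that source correlation can remove this price. Throughout, the sources are dependent, their alphabets are finite, and there is no side information.

Theorem 1 concerns an arbitrary discrete memoryless (DM) MABRC with noiseless backhaul links. It assumes that enough source samples are sent per channel use, and that each transmitter's link has a constant margin over its Slepian-Wolf (SW) conditional entropy. The cut-set conditions are then achievable for every input pair that CPM can produce and *every* relay law $p(x_3|x_1,x_2)$. In the limit these conditions are also necessary. If a finite CPM length is optimal, they are exact, up to the boundary, at a finite number of samples per channel use.

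Theorem 2 concerns the ordinary full-duplex Gaussian MABRC with nonzero gains. It gives the minimum power at high SNR up to a factor $1+o(1)$. The sources enter only through their joint entropy and maximal correlation.

To our knowledge, these are the first matching conditions for arbitrary dependent sources on a relay network where both kinds of coordination matter.

The main tool is the private simultaneous messages protocol of Feige, Kilian and Naor [10]. That protocol needs a common key, which our transmitters may be unable to agree on. We show that any dependent source can replace the key, with perfect privacy, vanishing error and constant cost per evaluation. The constant cost uses randomizing polynomials [11] and algebraic-geometry codes, as they are used in secure computation [12], [13]. Related ideas are the computation of sums in [14] and private computation through an adder in [15].

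Section II describes the model. Section III gives an example on which the known schemes fail. Sections IV and V treat the DM and Gaussian cases. Section VI discusses the results, and Section VII concludes.

## II. Notations and System Model

Logarithms are to base 2. We write $h_b$ for binary entropy and $h$ for differential entropy. We abbreviate $X=(X_1,X_2,X_3)$, $U=(U_1,U_2)$ and $V=(V_1,V_2)$.

The source pairs $(S_1,S_2)$ are i.i.d. over finite alphabets, and transmitter $i$ observes the $i$th component. Put
$$H_0=H(S_1,S_2),\quad H_1=H(S_1|S_2),\quad H_2=H(S_2|S_1),\quad I_0=I(S_1;S_2),$$
so that $H_0=H_1+H_2+I_0$. The sources are *dependent* if $I_0>0$.

The maximal correlation $\rho$ is the largest correlation coefficient between a function of $S_1$ and a function of $S_2$. By Witsenhausen's theorem [16], $\rho$ also bounds the absolute correlation coefficient of separately randomized functions of $S_1^k$ and $S_2^k$, for every $k$.

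The channel is memoryless with law $p(y,y_3|x_1,x_2,x_3)$. The relay sends $X_3$ and receives $Y_3$, and the destination receives $Y$. In the DM case all alphabets are finite. The channel is *physically degraded* if its law factors as $p(y_3|x)p(y|y_3,x_3)$. It is *semi-deterministic* if $Y_3$ is a function of $(X,Y)$.

There are also three noiseless *backhaul links*. Link $i=1,2$ runs from transmitter $i$ to the relay, and link 3 runs from the relay to the destination. Link $i$ carries $C_i$ bits per channel use, and $M_i$ denotes its entire content. Everything a transmitter sends is a function of its source sequence. Everything the relay sends at time $t$ is a function of what it received before time $t$.

The sources can be *reliably transmitted at $m$ samples per channel use* if there are codes with $n\to\infty$ channel uses and $(m+o(1))n$ source pairs whose block error probability vanishes. In the MABRC both the relay and the destination must decode. In the MARC only the destination must. Define
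$$r=mH_0-C_1-C_2,\qquad d=mH_0-C_3 .$$
These are the amounts that the links leave for the channel to deliver to the relay and to the destination.

For $k\ge0$, let $\mathcal P_k$ be the set of distributions
$$p(x_1,x_2)=\sum_{s_1^k,s_2^k}p(s_1^k,s_2^k)\,p(x_1|s_1^k)\,p(x_2|s_2^k).$$
These are the inputs that CPM produces from $k$ source pairs. Let $\mathcal R_k$ be the convex hull of all $(r,d)\in\mathbb R^2$ such that
$$r\le I(X_1,X_2;Y_3|X_3),\qquad d\le I(X;Y)\tag{1}$$
for some $p(x_1,x_2)\in\mathcal P_k$ and some $p(x_3|x_1,x_2)$. Let $\mathcal R$ be the closure of $\bigcup_k\mathcal R_k$.

We use two standard facts. The first is the SW theorem [17]. Separate random binning lets a decoder with side information $B^n$ recover i.i.d. finite-valued sequences $(A_1^n,A_2^n)$ if
$$R_1>H(A_1|A_2,B),\quad R_2>H(A_2|A_1,B),\quad R_1+R_2>H(A_1,A_2|B).$$

The second is a continuity bound. Suppose that $(A,B)=(A',B')$ with probability at least $1-\epsilon\ge\frac12$, and that $A,A'$ take values in a finite set $\mathcal A$. Then
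$$|H(A|B)-H(A'|B')|\le h_b(\epsilon)+\epsilon\log|\mathcal A|.\tag{2}$$
This follows by conditioning on the indicator of disagreement. In both facts $B$ may be continuous.

## III. Suboptimality of the Known Schemes

Let all three inputs be binary, and let
$$Y_3=(X_1,X_2),\qquad Y=\begin{cases}(X_1,X_2),&X_3=X_1\oplus X_2,\\ \text{a uniformly random pair},&\text{otherwise.}\end{cases}\tag{3}$$
If $\Pr(X_3\ne X_1\oplus X_2)=\delta$, the two informations in (1) are at most $1+h_b(\delta)$ and $2-2\delta$. Both values are attained when $X_1,X_2$ are independent and uniform, and $X_3$ is their sum plus independent Bernoulli($\delta$) noise. Hence
$$\mathcal R=\mathcal R_0=\bigcup_{0\le\delta\le1/2}\{(r,d):r\le1+h_b(\delta),\ d\le2-2\delta\}.\tag{4}$$

Without side information, each of the sufficient conditions in [1, Thms. 1 and 2] and [3, Thm. 3] implies
$$H(S_1,S_2)<I(X_1,X_2;Y_3|T,X_3),\qquad H(S_1,S_2)<I(X;Y).\tag{5}$$
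In [1, Thm. 1] and [3, Thm. 3], $T=(V_1,V_2)$ is independent of the sources, and the inputs follow $p(x_1|s_1,v_1)p(x_2|s_2,v_2)p(x_3|v_1,v_2)$. In [1, Thm. 2], $T=(S_1,S_2)$, and the inputs follow $p(x_1|s_1)p(x_2|s_2)p(x_3|s_1,s_2)$. We allow these theorems to be applied to blocks of any number of source pairs and channel uses, with the links counted as part of the channel.

**Proposition 1.** *Consider the MABRC (3), and let $d\ge2-2\delta$ with $0\le\delta\le\frac12$.*

*(a) Reliable transmission by any code requires $r\le2h_b(\delta)+mI_0$.*

*(b) If $\rho<1$ and $\delta\le(1-\rho)/2$, each of the three known sufficient conditions requires $r\le2h_b\big(\delta/(1-\rho)\big)$, whatever the value of $m$.*

*Proof.* Let $\delta_t=\Pr(X_{3,t}\ne X_{1,t}\oplus X_{2,t})$. The channel gives the destination at most $2-2\delta_t$ bits at time $t$. So in both parts the average of $\delta_t$ is at most $\delta$, up to a vanishing term in (a).

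(a) Put $T_t=(M_1,M_2,X_1^{t-1},X_2^{t-1})$. Fano's inequality at the relay gives
$$nr\le\sum_tH(X_{1,t},X_{2,t}|T_t)+o(n).$$
Since $T_t$ determines $X_{3,t}$, both $H(X_{1,t}|X_{2,t},T_t)$ and $H(X_{2,t}|X_{1,t},T_t)$ are at most $h_b(\delta_t)$. The $t$th term is therefore at most $2h_b(\delta_t)+I(X_{1,t};X_{2,t}|T_t)$.

We now use dependence balance [18]. For the full source sequences $\mathbf S_1,\mathbf S_2$, the chain rule gives
$$I(X_{1,t};X_{2,t}|T_t)\le I(\mathbf S_1;\mathbf S_2|T_t)-I(\mathbf S_1;\mathbf S_2|T_{t+1}).$$
The sum over $t$ is at most $I(\mathbf S_1;\mathbf S_2|M_1,M_2)\le I(\mathbf S_1;\mathbf S_2)$. Concavity of $h_b$ completes the proof.

(b) By (5), $r$ is at most the average of $H(X_{1,t},X_{2,t}|T)$. Fix $t$ and a value of $T$. Then $X_3$ is independent of $(X_1,X_2)$, and the latter pair has absolute correlation at most $\rho$.

Let $\delta'$ be the conditional probability that $X_3\ne X_1\oplus X_2$. Let $q_i\le\frac12$ be the smaller probability of $X_i$, and put $\xi_i=(-1)^{X_i}$. For one choice of sign,
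$$4\delta'\ge E(\xi_1\pm\xi_2)^2\ge(1-\rho)(\operatorname{Var}\xi_1+\operatorname{Var}\xi_2)\ge2(1-\rho)(q_1+q_2).$$
Now average the bound $H(X_1,X_2)\le h_b(q_1)+h_b(q_2)$ over $t$ and $T$, using concavity. ∎

Thus, when $\rho<1$, the known schemes deliver nothing through the channel to the relay as $d\to2$. By part (a), the same holds for every code if the sources are independent. We show next that for *any* dependent sources the whole interior of (4) is achievable, once $m$ and the link margins are large enough. This includes points arbitrarily close to $(r,d)=(1,2)$.

## IV. Joint Source-Channel Coding for DM MARCs and MABRCs with Backhaul Links

**Theorem 1.** *Let the sources be dependent, and consider any DM MABRC with backhaul links.*

*(a) Reliable transmission requires $(r,d)\in\mathcal R$.*

*(b) There is a constant $L$, depending only on the source distribution and the sizes of the input alphabets, with the following property. For every $k\ge0$, reliable transmission is possible if $(r,d)$ is in the interior of $\mathcal R_k$ and*
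$$m\ge k+L,\qquad C_i\ge mH_i+kH_0+L,\quad i=1,2.\tag{6}$$

*Both statements also hold for a physically degraded or semi-deterministic MARC, with $Y_3$ replaced by $(Y_3,Y)$ in (1).*

Every interior point of $\mathcal R$ is interior to some $\mathcal R_k$. For fixed $r$, the links have total surplus $C_1+C_2-m(H_1+H_2)=mI_0-r$, which grows linearly in $m$. Condition (6) asks only that each link receive a constant amount of this surplus.

*Proof of (a).* The relay input at time $t$ is a function of $(M_1,M_2,Y_3^{t-1})$. By Fano's inequality and memorylessness,
$$\begin{aligned}
nmH_0&\le n(C_1+C_2)+\sum_tI(X_{1,t},X_{2,t};Y_{3,t}|X_{3,t})+o(n),\\
nmH_0&\le nC_3+\sum_tI(X_t;Y_t)+o(n).
\end{aligned}\tag{7}$$
All the distributions $p(x_{1,t},x_{2,t})$ lie in $\mathcal P_k$, where $k$ is the source block length. Hence $(r,d)\in\mathcal R$.

In the MARC, the destination's observations are a function of $(M_1,M_2,Y_3^n,Y^n)$. So the first line of (7) holds with $(Y_3,Y)$ in place of $Y_3$. ∎

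The rest of this section proves (b).

### A. A scheme that informs the relay in advance

**Proposition 2.** *Let $(U_1,U_2)$ be a finite-alphabet source. Let $V_i$ and $X_i$ be functions of $U_i$, and let $X_3$ be a function of $V$. The channel outputs may be real. Then $U$ can be reliably transmitted over the MABRC at one sample per channel use if*
$$\begin{aligned}
C_1&>H(V_1|V_2)+H(U_1|U_2,V,Y_3),\\
C_2&>H(V_2|V_1)+H(U_2|U_1,V,Y_3),\\
C_1+C_2&>H(U)-I(X_1,X_2;Y_3|V),\\
C_3&>H(U)-I(X;Y).
\end{aligned}\tag{8}$$
*For a semi-deterministic DM MARC, the same holds with $(Y_3,Y)$ in place of $Y_3$.*

*Proof.* *1) Codebook construction.* The third right-hand side equals $H(V)+H(U|V,Y_3)$, and the fourth equals $H(U|Y)$. The first three conditions therefore describe the sum of two SW regions, one for $V$ and one for $U$ given $(V,Y_3)$. Split $C_i$ accordingly, and bin the sequences $v_i^n$ and $u_i^n$ at random at the two resulting rates. For the relay, bin the pairs $u^n$ at a rate between $H(U|Y)$ and $C_3$.

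*2) Encoding.* We send $B$ source blocks of length $n$ in periods $0,\dots,B+1$ of $n$ channel uses each. In period $b-1$, transmitter $i$ sends both bin indices of block $b$ over its link. In period $b$ it sends $X_i(U_i)$ symbol by symbol, while the relay applies the function $X_3(\cdot)$ to its estimate of $V^n$. In period $b+1$ the relay sends, over its link, the bin index of its estimate of $U^n$.

*3) Decoding.* Before period $b$, the relay decodes $V^n$ from the first pair of indices. After period $b$, it decodes $U^n$ from the second pair and $(V^n,Y_3^n)$. The destination decodes $U^n$ from $Y^n$ and the relay's index.

*4) Error probability analysis.* If the relay uses the true $V^n$, then $(U,V,Y_3,Y)$ is i.i.d. and all three decoders succeed by the SW theorem. The actual inputs differ from these only if the first decoder errs. Let $n\to\infty$ and then $B\to\infty$.

In the semi-deterministic MARC the relay decodes only $V^n$. It then forwards a random hash of its record, which consists of the four indices and $Y_3^n$, as in hash-and-forward [19]. If $V^n$ was decoded correctly, this record is a function of $(U^n,Y^n)$. Given $Y^n$ it has at most $2^{n(H(U|Y)+o(1))}$ likely values, so the destination recovers it. The destination then performs the relay's two decoding steps, using $(Y_3^n,Y^n)$. ∎

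The transmitters will need private random bits. Following the bits-back idea [20], we take these from other source samples, so that they cost no rate.

**Lemma 1.** *Let $U_i=(S_i^K,B_i)$, where $B_1,B_2$ are uniform, independent of each other and independent of the sources. Suppose that $K'>0$ and*
$$H(B_1)>K'H_1,\quad H(B_2)>K'H_2,\quad H(B_1)+H(B_2)>K'H_0.\tag{9}$$
*Then reliable codes for $n$ samples of $U$ give reliable codes for $nK+\lceil nK'\rceil$ samples of $(S_1,S_2)$, with the same resources.*

*Proof.* Use the first $nK$ pairs as the source part of $U^n$. Obtain $B_i^n$ by randomly binning the remaining samples of source $i$. Averaged over the binnings, $U^n$ has exactly the required distribution. By (9), a receiver that knows $U^n$ recovers the remaining samples with vanishing error probability. Fix binnings that do at least as well as the average. ∎

### B. Private evaluation from dependent sources

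We must now choose $V$ so that conditioning on it in (8) costs no more than conditioning on $X_3$.

Suppose transmitter 1 holds $\alpha$ and transmitter 2 holds $y$. A *private evaluation* of $f(\alpha,y)$ with error $\epsilon$ and cost $c$ uses at most $c$ fresh source pairs, together with independent private randomness. Each transmitter forms a message $V_i$ of at most $c$ bits from what it holds. We require two properties.

- **Privacy:** the distribution of $(V_1,V_2)$ depends on $(\alpha,y)$ only through $f(\alpha,y)$.
- **Correctness:** some function $g$ satisfies $\Pr\big(g(V)\ne f(\alpha,y)\big)\le\epsilon$ for all $(\alpha,y)$.

Let $F$ be a field with $q$ elements, where $q\ge256$ is a power of 4. A *look-up* is the function $(\tau,y)\mapsto\tau(y)$, where $\tau:F\to F$ and $y\in F$.

**Lemma 2.** *If the sources are dependent, then for every $\epsilon>0$ a look-up has a private evaluation with error $\epsilon$ and finite cost.*

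*Proof.* Choose letters $s_1,s_2$ with $\theta_0=p(s_1,s_2)-p(s_1)p(s_2)>0$. From one sample, transmitter $i$ draws $\xi_i\in\{\pm1\}$ with
$$E[\xi_i|S_i]=\mathbb 1\{S_i=s_i\}-p(s_i).$$
Then $E\xi_i=0$ and $E\xi_1\xi_2=\theta_0$.

Put $w=(q+1)\log q$. Take independent copies $(\xi_{1,z},\xi_{2,z})$, indexed by $z\in\mathbb F_2^w$. Define the key of transmitter $i$ as
$$\kappa_i=\sum_{z:\ \xi_{i,z}=-1}z\ \in\mathbb F_2^w .$$
For $\chi,\chi'\in\mathbb F_2^w$,
$$E(-1)^{\chi\cdot\kappa_1+\chi'\cdot\kappa_2}=\prod_zE\big[\xi_1^{\chi\cdot z}\xi_2^{\chi'\cdot z}\big]
=\begin{cases}1,&\chi=\chi'=0,\\ \theta,&\chi=\chi'\ne0,\\0,&\chi\ne\chi',\end{cases}$$
where $\theta=\theta_0^{2^{w-1}}>0$. These Fourier coefficients identify the law of the keys as an exact mixture. With probability $\theta$ the keys are equal and uniform. With probability $1-\theta$ they are independent and uniform.

Each transmitter reads its own key as an element $(u,(\pi_e)_{e\in F})$ of $F^{q+1}$ and runs the protocol of [10]. Transmitter 1 sends
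$$A_e=\tau(e-u)+\pi_e,\qquad e\in F.$$
Transmitter 2 sends $e^*=y+u$ and $\pi^*=\pi_{e^*}$.

With equal keys, $(A,e^*)$ is uniform and $\pi^*=A_{e^*}-\tau(y)$. With independent keys, $(A,e^*,\pi^*)$ is uniform. In both cases the law depends only on $\tau(y)$, so privacy holds.

The estimate $A_{e^*}-\pi^*$ equals $\tau(y)$ with probability $\theta+(1-\theta)/q$, and equals each other value with probability $(1-\theta)/q$. Repeat with fresh samples and take a plurality vote. This preserves privacy and reduces the error below $\epsilon$. ∎

The cost in Lemma 2 grows as $\epsilon\to0$. The next lemma removes this growth, which is why $L$ does not depend on the distance to the boundary of $\mathcal R_k$.

**Lemma 3.** *For dependent sources there is a constant $L_0$, depending only on $q$ and the source distribution, with the following property. Along a sequence $N\to\infty$, $N$ simultaneous look-ups have a private evaluation with cost $L_0N$ and vanishing error.*

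*Proof.* We first evaluate affine functions. For square $q$, there are smooth projective curves over $F$ with genus $\gamma\to\infty$ and at least $(\sqrt q-1-o(1))\gamma$ rational points [21]. Since $\sqrt q-1\ge15$, we may pick distinct rational points
$$P_\infty,\quad P_1,\dots,P_\gamma,\quad Q_1,\dots,Q_{7\gamma}.$$
Let $\mathcal L_j$ be the space of functions with no pole except one of order at most $j$ at $P_\infty$.

By the Riemann-Roch theorem, $\mathcal L_{3\gamma}$ has dimension $2\gamma+1$, and its subspace vanishing at $P_1,\dots,P_\gamma$ has dimension $\gamma+1$. So any values at these points can be interpolated in $\mathcal L_{3\gamma}$. A nonzero member of $\mathcal L_{6\gamma}$ has at most $6\gamma$ zeros. So two distinct members differ at no fewer than $\gamma$ of the points $Q_l$.

Suppose transmitter 1 holds $(\alpha_j,\beta_j)$ and transmitter 2 holds $y_j$, for $j\le\gamma$. The desired outputs are $o_j=\alpha_jy_j+\beta_j$. The transmitters choose $f_\alpha,f_y\in\mathcal L_{3\gamma}$ that interpolate $\alpha$ and $y$. Transmitter 1 also draws $f_\beta$ uniformly among the members of $\mathcal L_{6\gamma}$ that interpolate $\beta$. Then
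$$f_o=f_\alpha f_y+f_\beta$$
is uniform among the members of $\mathcal L_{6\gamma}$ that interpolate $o$.

For each $l$, evaluate $f_o(Q_l)$ independently by Lemma 2 with error $1/20$. The table is $z\mapsto f_\alpha(Q_l)z+f_\beta(Q_l)$, and the argument is $f_y(Q_l)$. Given the three chosen functions, the law of all the messages depends only on $f_o$. The law of $f_o$ depends only on $o$, so privacy holds.

The expected number of wrong values is at most $0.35\gamma$. With probability tending to one there are fewer than $\gamma/2$, and minimum-distance decoding recovers $f_o$. The cost is a constant times $\gamma$.

It remains to reduce a look-up to affine functions. Transmitter 1 draws $u$ and $(\lambda_e)_{e\in F}$ independently and uniformly from $F$. Consider the $q+1$ values
$$y+u,\qquad \tau(e-u)+\lambda_e(y+u-e),\quad e\in F.$$
They are affine in $y$, with coefficients known to transmitter 1. The first is uniform. Given that it equals $e$, the entry indexed by $e$ is $\tau(y)$, and the other entries are independent and uniform. So these values determine $\tau(y)$, and their law depends on nothing else.

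Apply this reduction independently to $N=\lfloor\gamma/(q+1)\rfloor$ look-ups, and pad with zeros. ∎

### C. Proof of Theorem 1(b)

We treat the MABRC. For a physically degraded MARC the same code applies, since $I(X_1,X_2;Y_3,Y|X_3)=I(X_1,X_2;Y_3|X_3)$. For a semi-deterministic MARC, replace $Y_3$ by $(Y_3,Y)$ below.

*1) An ideal system.* Embed $\mathcal X_2$ and $\mathcal X_3$ in $F$, and take a large $N$ from Lemma 3. Because $(r,d)$ is interior to $\mathcal R_k$, there are admissible input laws $p_1,\dots,p_N$ for which the two informations in (1) sum to at least $N(r+\epsilon)$ and $N(d+\epsilon)$. Here $\epsilon>0$ does not depend on $N$.

For each $t\le N$, the transmitters generate $(X_{1,t},X_{2,t})$ from $k$ fresh source pairs. Transmitter 1 draws a table $\tau_t$ with $\tau_t(x_2)\sim p_t(\cdot|X_{1,t},x_2)$ for each $x_2$. Put $X_{3,t}^*=\tau_t(X_{2,t})$. The triples $(X_{1,t},X_{2,t},X^*_{3,t})$ are independent, with laws $p_t$.

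Let $V$ be the messages of Lemma 3 for these look-ups. By privacy,
$$(X_1^N,X_2^N)\;-\;X_3^{*N}\;-\;V$$
is a Markov chain. If the channel is driven by $X_3^{*N}$, it follows that
$$I(X_1^N,X_2^N;Y_3^N|V,X_3^{*N})=\sum_tI(X_{1,t},X_{2,t};Y_{3,t}|X_{3,t}^*).\tag{10}$$

*2) The actual system.* The construction uses $K\le(k+L_0)N$ source pairs. The pair $(X_i^N,V_i)$ takes at most $(|\mathcal X_i|2^{L_0})^N$ values. Its conditional law given $S_i^K$ can therefore be produced, within total variation $2^{-N}$, from $\ell\le L_1N$ uniform bits. The constant $L_1$ depends only on $L_0$ and the input alphabets.

Let $U_i'$ consist of $S_i^K$ and these bits, and let the relay input be $X_3^N=g(V)$. The ideal and actual systems can be coupled so that their inputs, outputs and messages $V$ agree with probability $1-o(1)$. By (2), the informations change by $o(N)$. Hence, by (10), for large $N$,
$$I_r:=I(X_1^N,X_2^N;Y_3^N|V)\ge Nr+5,\qquad I_d:=I(X^N;Y^N)\ge Nd+5.\tag{11}$$

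*3) Allocation of the rates.* Regard $N$ channel uses as one, so that the links have capacities $NC_i$. Let $c_1,c_2',c_0,c_3$ be the four right-hand sides of (8) for $U'$, in order. Put $c_2=c_0-c_1$, so that $c_2\ge c_2'$. Both $c_1$ and $c_2$ lie between $0$ and $H(U')=KH_0+2\ell$.

Put $K'=mN-K$, and choose $L$ such that
$$L\ge L_0H_0+2L_1+3,\qquad (L-L_0)I_0\ge2L_1+1 .$$
We claim that there are numbers $e_1,e_2$ with
$$K'H_i+1\le e_i\le NC_i-c_i-2,\qquad e_1+e_2=K'H_0-2\ell+1.\tag{12}$$
Both intervals are nonempty by (6). Their lower ends add up to at most the required sum, because $K'I_0\ge2\ell+1$. Their upper ends add up to $K'H_0-2\ell+I_r-Nr-4$, which is at least the required sum by (11). This proves the claim.

Round each $e_i$ up to an integer, and form $U_i$ by appending $e_i$ independent uniform bits to $U_i'$. This adds $e_1$, $e_2$, $e_1+e_2$ and $e_1+e_2$ to the right-hand sides of (8). The first three conditions hold because $c_i+e_i<NC_i$. The fourth holds because
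$$e_1+e_2<K'H_0-2\ell+3<K'H_0-2\ell+I_d-Nd=NC_3-c_3 .$$

By Proposition 2, $U$ can be reliably transmitted. Transmitter $i$ has $\ell+e_i$ uniform bits, so (12) implies (9). Lemma 1 now gives reliable transmission of $K+K'=mN$ source pairs per $N$ channel uses. ∎

## V. Joint Source-Channel Coding for Gaussian MARCs and MABRCs

We now remove the backhaul links and consider
$$Y_3=a_1X_1+a_2X_2+\sigma Z_3,\qquad Y=b_1X_1+b_2X_2+b_3X_3+\sigma Z .$$
The noises $Z_3,Z$ are jointly Gaussian, standard, and independent over time. Node $i$ must satisfy $\sum_tX_{i,t}^2\le nP_i$, where $P_i>0$. We normalize by setting $\sigma=2^{-mH_0}$.

Let $\mathcal K$ be the set of $3\times3$ covariance matrices $\Sigma$ with
$$\Sigma_{ii}\le P_i,\qquad|\Sigma_{12}|\le\rho\sqrt{\Sigma_{11}\Sigma_{22}} .$$
Write $a\cdot G=a_1G_1+a_2G_2$ and $b\cdot G=b_1G_1+b_2G_2+b_3G_3$. With $G\sim\mathcal N(0,\Sigma)$, define
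$$\mu=\max_{\Sigma\in\mathcal K}\ \min\big\{\operatorname{Var}(a\cdot G\,|\,G_3),\ \operatorname{Var}(b\cdot G)\big\}.\tag{13}$$

**Theorem 2.** *Let the sources be dependent, and let all five gains be nonzero. If $\mu>1$, reliable transmission over the Gaussian MABRC is possible for all sufficiently large $m$. For every $m$, it requires $\mu\ge1-2^{-2mH_0}$. The same holds for the MARC if it is physically degraded.*

Since $\mu$ is homogeneous in the powers, the theorem has the following consequence. With unit noise and powers $(sP_1,sP_2,sP_3)$, the infimum of the factors $s$ that permit reliable transmission is
$$s^*(m)=(1+o(1))\,\frac{2^{2mH(S_1,S_2)}}{\mu},\qquad m\to\infty .$$

*Proof.* *1) Converse.* The set $\mathcal K$ is convex and compact. By Witsenhausen's theorem and the concavity of $\sqrt{\Sigma_{11}\Sigma_{22}}$, it contains the time-averaged input covariance of any code. The first variance in (13) equals $\min_\lambda\operatorname{Var}(a\cdot G-\lambda G_3)$, so it is concave and upper semicontinuous in $\Sigma$.

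Apply the Gaussian maximum entropy bound and Jensen's inequality to (7), with all $C_i=0$. This gives $mH_0\le\frac12\log(1+\mu/\sigma^2)$, which is the stated condition.

*2) A coarse layer.* Suppose that $\mu>1$, and put $h_0=\frac12\log2\pi e$. Choose $\Sigma\in\mathcal K$ with $\Sigma_{ii}<P_i$ for which both variances exceed 1. Let $D$ be independent and uniform on $[0,\eta]$. For small $\eta>0$,
$$\begin{gathered}
h(a\cdot G+a_1D\,|\,G_3)>h_0,\qquad h(b\cdot G+b_1D)>h_0,\\
(EG_1^2)^{1/2}+\eta<\sqrt{P_1},\qquad EG_2^2<P_2,\qquad EG_3^2<P_3 .
\end{gathered}\tag{14}$$

Quantize $G_3$ to finitely many levels, and then do the same to $G_1$ and $G_2$. Fine enough quantizers preserve (14). Indeed, coarsening the conditioning variable increases entropy. Also, $h(T+cD)-h(cD)=I(T;T+cD)$ is lower semicontinuous under weak convergence of $T$, and this can be applied for each value of the quantized $G_3$.

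By the central limit theorem, normalized sums of the maximally correlated functions of the sources tend to a Gaussian pair with correlation $\rho$. Private noise and a sign change give any correlation in $[-\rho,\rho]$. Hence the law of the quantized $(G_1,G_2)$ is a limit of members of $\bigcup_k\mathcal P_k$. Replace it by a member close enough to preserve (14), keeping $p(g_3|g_1,g_2)$ unchanged.

Now perform steps 1 and 2 of Section IV-C with $N=1$, using Lemma 2 with a small error and enough uniform bits. We obtain finite sources $U_i'=(S_i^K,B_i')$, functions $V_i,G_i$ of $U_i'$, and a function $G_3$ of $V$. They satisfy the power conditions in (14). By privacy and (2), there is $\delta>0$ such that
$$h(a\cdot G+a_1D\,|\,V)\ge h_0+2\delta,\qquad h(b\cdot G+b_1D)\ge h_0+2\delta.\tag{15}$$
Nothing chosen so far depends on $m$.

*3) A fine layer.* Let $\Lambda$ and $J$ be large integers, to be fixed below. Put
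$$e_1=\lceil m(H_1+I_0/2)\rceil,\qquad e_2=\lceil m(H_2+I_0/2)\rceil+J,$$
$$\Delta_1=\eta2^{-e_1},\qquad\Delta_2=\Lambda\Delta_12^{-e_2}.$$
Let $D_i$ be uniform on $\{0,\Delta_i,\dots,(2^{e_i}-1)\Delta_i\}$, independently of everything else. Set
$$U_i=(U_i',D_i),\qquad X_i=G_i+D_i\quad(i=1,2),\qquad X_3=G_3 .$$
Since $0\le D_1<\eta$ and $0\le D_2<\Lambda\Delta_1\to0$, we have $EX_i^2<P_i$ for large $m$.

We compare the two grids with the continuous variable $D$. For independent $A,B,C$, data processing gives
$$h(A+B+C)-h(A+C)\le h(B+C)-h(C).\tag{16}$$
Let $O_i$ be independent and uniform on $[0,\Delta_i]$. Then $D_1+O_1$ is distributed as $D$, and $\tilde D_2=D_2+O_2$ is uniform on $[0,\Lambda\Delta_1]$.

Let $T$ be an independent finite-valued variable, and let $c_1,c_2\ne0$. Apply (16) first with $(B,C)=(c_2O_2,\sigma Z)$, and then with $(B,C)=(c_1O_1,c_2\tilde D_2)$. After each step, drop the summand $C$, which can only lower the entropy. The result is
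$$h(T+c_1D_1+c_2D_2+\sigma Z)\ge h(T+c_1D)-\tfrac12\log\Big(1+\frac{c_2^2\Delta_2^2}{\sigma^2}\Big)-\log\Big(1+\frac{|c_1|}{\Lambda|c_2|}\Big).$$

Here $\Delta_2/\sigma\le\Lambda\eta2^{-J}$. Fix $\Lambda$, and then $J$, so that the total loss is at most $\delta$ for both $(c_1,c_2)=(a_1,a_2)$ and $(b_1,b_2)$. Use the inequality for each value of $V$ at the relay, and unconditionally at the destination. Since $h(\sigma Z)=h_0-mH_0$, (15) gives
$$I(X_1,X_2;Y_3|V)\ge mH_0+\delta,\qquad I(X;Y)\ge mH_0+\delta.\tag{17}$$

*4) Replacing the links.* Put $C=H(U)-mH_0-\delta/2$. This is positive by (17). It is bounded in $m$, because $e_1+e_2=mH_0+O(1)$. The first two right-hand sides of (8) add up to at most the third. So, by (17), conditions (8) hold with $C_3=C$ and a suitable split $C_1+C_2=C$.

We carry these links inside the channel. Choose a constant $c$ such that $mH_0-c$ is below all three capacities
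$$\tfrac12\log(1+a_1^2P_1/\sigma^2),\quad\tfrac12\log(1+a_2^2P_2/\sigma^2),\quad\tfrac12\log(1+b_3^2P_3/\sigma^2).$$
Put $\nu=C/(mH_0-c)$. Insert $\nu n$ extra channel uses before each block of Proposition 2, and also after the last block.

In the extra uses before block $b$, the transmitters take turns to send the relay their indices for block $b$. At the same time, the relay sends its index for block $b-1$. All three use point-to-point codes with vanishing maximal error probability. In the final extra uses the transmitters are silent.

The destination decodes backwards. Once it knows block $b$, it subtracts the transmitters' signals from the preceding extra uses. It then recovers the relay's index and decodes block $b-1$.

A node that is about to exceed its energy constraint falls silent. By the law of large numbers, this has vanishing probability. Thus each sample of $U$ is delivered reliably with $1+\nu$ channel uses.

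*5) Counting the samples.* Put $B_i=(B_i',D_i)$, and define $K'$ by $(K+K')H_0=H(U)-\delta/4$. The sum condition in (9) then holds. The other two hold for large $m$, because $K'=m+O(1)$ and $H(B_i)\ge m(H_i+I_0/2)$.

By Lemma 1, each sample of $U$ carries $K+K'$ source pairs. Finally,
$$(K+K')H_0-m(1+\nu)H_0=\frac\delta4-\frac{cC}{mH_0-c},$$
which is positive for large $m$. Hence at least $m$ source pairs are delivered per channel use. ∎

## VI. Discussion

*Remark 1.* In Proposition 2, all three channel inputs are functions of the same source block, and the relay's input is formed through the intermediate variables $V$. CPM therefore serves the relay, the destination and the cooperation signal at once, and no typicality test across blocks is needed. For the two models treated here, this answers the question in [1, Remark 7] and removes the tradeoff between the two schemes of [1].

*Remark 2.* The problem has no secrecy constraint, yet privacy is essential to the proof. Whatever the relay learns in advance about $(X_1,X_2)$ reduces what it can learn from $Y_3$. The length of $V$, on the other hand, costs no sum rate, because $V$ is a function of sources that must be delivered anyway.

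*Remark 3.* Two hypotheses of Theorem 1 cannot be dropped. By Proposition 1(a), approaching the point $(1,2)$ on the channel (3) requires $mI_0\ge1$. So the theorem is false for independent sources, and $L$ must grow as the dependence weakens. In this example the optimal transmitter inputs are independent. Source correlation thus has a use that is distinct from correlating the transmitters.

*Remark 4.* If $\mathcal R=\mathcal R_k$ for some finite $k$, then Theorem 1 is necessary and sufficient, up to the boundary, for all parameters that satisfy (6). The channel (3) is an example with $k=0$. In general $\mathcal R$ can be computed to any accuracy. Indeed, De, Mossel and Neeman [22] give a computable $k(\epsilon)$ such that every member of $\bigcup_k\mathcal P_k$ is within total variation $\epsilon$ of $\mathcal P_{k(\epsilon)}$.

*Remark 5.* The optimization (13) is a convex problem in six variables. In the physically degraded case, $(b_1,b_2)=\lambda(a_1,a_2)$ with $|\lambda|\le1$, and it can be solved by hand. Put
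$$A=a_1^2P_1+a_2^2P_2+2\rho|a_1a_2|\sqrt{P_1P_2}.$$
Then $\mu>1$ if and only if
$$A>1\qquad\text{and}\qquad\lambda^2A+b_3^2P_3+2|\lambda b_3|\sqrt{P_3(A-1)}>1 .$$
This is the high-SNR form of the condition in [5] for a single transmitter whose power at the relay is $A$.

*Remark 6.* The results have limits. The constant $L$ produced by the proof is very large, and we give no rate of convergence in Theorem 2. We have not treated side information, or link capacities close to the individual SW bounds. For general DM MABRCs without backhaul links, and for the Gaussian channel at a fixed SNR, we obtain no matching conditions.

## VII. Conclusions

We studied lossless transmission of two dependent sources over full-duplex MABRCs without side information. An example showed that the three known CPM schemes can stay bounded away from the cut-set bound. We then closed this gap in the limit of many source samples per channel use, for every DM MABRC with sufficiently large backhaul links and for the Gaussian MABRC with nonzero gains. The results extend to physically degraded MARCs and, in the DM model, to semi-deterministic MARCs. In these regimes, separate encoding restricts only the joint distribution of the two transmitter inputs. Any dependence between the sources, however weak, permits unrestricted coordination with the relay.

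## References

[1] Y. Murin, R. Dabora and D. Gündüz, "Joint source-channel coding for the multiple-access relay channel," *Proc. IEEE ISIT*, 2012; arXiv:1207.0639.

[2] Y. Murin, R. Dabora and D. Gündüz, "Source-channel coding theorems for the multiple-access relay channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1106.3713.

[3] Y. Murin, R. Dabora and D. Gündüz, "On joint source-channel coding for correlated sources over multiple-access relay channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1407.7103.

[4] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[6] D. Gündüz and E. Erkip, "Reliable cooperative source transmission with side information," *Proc. IEEE Inf. Theory Workshop*, 2007.

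[7] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[8] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[9] L. Sankar, N. B. Mandayam and H. V. Poor, "On the sum-capacity of degraded Gaussian multiple-access relay channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0804.0385.

[10] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," *Proc. ACM STOC*, 1994.

[11] Y. Ishai and E. Kushilevitz, "Randomizing polynomials: A new representation with applications to round-efficient secure computation," *Proc. IEEE FOCS*, 2000.

[12] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *Proc. CRYPTO*, 2006.

[13] D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, "OT-combiners via secure computation," *Proc. TCC*, 2008.

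[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, 2025.

[16] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[18] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[19] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[20] B. J. Frey and G. E. Hinton, "Efficient stochastic source coding and an application to a Bayesian network source model," *The Computer Journal*, vol. 40, 1997.

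[21] A. Garcia and H. Stichtenoth, "A tower of Artin-Schreier extensions of function fields attaining the Drinfeld-Vladut bound," *Invent. Math.*, vol. 121, 1995.

[22] A. De, E. Mossel and J. Neeman, "Non interactive simulation of correlated distributions is decidable," *Proc. ACM-SIAM SODA*, 2018.
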